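# A Sharp Reverse Cramér–Rao Inequality for the Dual Variable of Log Concave Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal dual analysis of the Proximal Stochastic Gradient Langevin Algorithm (PSGLA) is governed by a dual variable, which is a subgradient of the potential at a sample from the target. The second moment of this variable can be infinite. We prove that, after an explicit normalization, its second moment matrix is at most the inverse covariance of the target. The inequality holds for every log concave distribution on $\mathbb R^d$, and its constant, equal to one, is attained. The classical estimates lose a factor $d$.

It follows that translating an isotropic log concave distribution by $\theta$ changes it by at most $\sqrt{d+1}\,\|\theta\|$ in total variation. It also follows that the hyperplane projections of a convex body with identity covariance have relative volume at most $d/(2\sqrt{d+2})$, with equality for simplices in odd dimension. Finally, we show that the duality gap of Salim and Richtárik controls total variation, which addresses a question they left open, and we bound the error of PSGLA for an arbitrary convex nonsmooth term.

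## 1 Introduction

Let $\mathsf X=\mathbb R^d$ and $\mu^\star\propto\exp(-V)$, where $V=F+G$, the function $F$ is smooth and convex, and $G$ is convex with values in $(-\infty,+\infty]$. To sample from $\mu^\star$, PSGLA [8] iterates

$$x^{k+1/2}=x^k-\gamma\nabla f(x^k,\xi^{k+1})+\sqrt{2\gamma}\,N^{k+1},\qquad x^{k+1}=\operatorname{prox}_{\gamma G}(x^{k+1/2}).\tag{1}$$

Here $\nabla f$ is a stochastic gradient of $F$, and the $N^k$ are independent standard Gaussian vectors.

Salim and Richtárik [22] read (1) as a primal dual method. Its optimal dual variable is $y^\star=\nabla G(x^\star)$, where $x^\star\sim\mu^\star$, and $G$ enters their complexity through $\mathbb E\|y^\star\|^2$. This quantity can be arbitrarily large for targets with identity covariance. When $G$ is an indicator function, the dual variable is a measure on the boundary and is not square integrable at all.

We ask how large the dual variable can be, direction by direction, if only the covariance $\Sigma$ of the target is known. The Cramér–Rao inequality gives the lower bound $\mathbb E\,\nabla V\nabla V^{\mathsf T}\succeq\Sigma^{-1}$ for regular densities. We look for a universal upper bound.

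### 1.1 Related works

**First, the dual variable has been bounded on average over directions.** The support of a log concave distribution contains its covariance ellipsoid (see [13] for convex bodies). For the matrix $\Phi$ studied below, this gives $\operatorname{tr}(\Sigma\Phi)\le d+1$, and hence $\Phi\preceq(d+1)\Sigma^{-1}$. Eskenazis, Giannopoulos and Tziotziou [9] proved that $\mathbb E\|\nabla V\|=O(d)$ in isotropic position. Applied to one direction, these results give $O(d)$, both for the effect of a unit translation and for hyperplane projections. We know of no better general bound in the literature. For convex bodies, $\Phi$ defines the ellipsoid of Lutwak, Yang and Zhang, who proved the sharp *lower* bound $\Phi\succeq\Sigma^{-1}/(d+2)$ [18].

**Second, moment measures provide a geometry adapted to a log concave distribution.** They were constructed in [7], and their diffusion operator and Stein kernel were studied in [14, 10]. The OpenAI preprint [21] uses this geometry to prove the logarithmic Brunn–Minkowski inequality, and [17] treats centered bodies. Our Lemma 2, and the idea of approximating in the range of $A(A-1)$, come from [21]. We include proofs of both. That argument bounds a variance by a full $L^2$ norm. For our test function this norm diverges in the nonsmooth limit, and the new step is to cancel its divergent part exactly.

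**Finally, nonsmooth sampling and transport deficits have been studied under other hypotheses.** Projected Langevin algorithms were analyzed in [3, 16] in terms of a ball contained in the support. That the deficit in a transport argument controls the displacement is known from [12, 5], and we use this idea for the duality gap.

### 1.2 Contributions

*Our main result (Theorem 6) is the inequality $\Phi\preceq\Sigma^{-1}$, where $\Phi$ is a normalized second moment matrix of the subgradients of $V$, boundary normals included. It requires no smoothness, symmetry or strong convexity, and it is an equality for products of exponential distributions.*

It has the following consequences.

- The Lipschitz constant of translations in total variation is determined, in the worst case, up to a factor $\sqrt{1+1/d}$ (Corollary 7).
- The inequality of [18] has a sharp reverse form, which gives the optimal bound on projections of isotropic bodies (Corollary 8).
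- The duality gap of [22] controls total variation (Theorem 9).
- PSGLA has an error bound in which $G$ appears only through $\operatorname{tr}\Sigma^{-1}$ (Theorem 10).

Section 2 collects background. Section 3 treats sums of smooth convex potentials, and Section 4 passes to constraints. The main results are in Section 5. All proofs are in the appendix.

## 2 Background

### 2.1 Log concave distributions

Let $\rho=e^{-V}/Z$ be the density of $\mu^\star$, with mean $m$ and covariance $\Sigma$. Unless stated otherwise, $\mathbb E$ denotes integration against $\mu^\star$. We write $\|\theta\|_Q^2=\theta^{\mathsf T}Q\theta$ and $a^{\otimes2}=aa^{\mathsf T}$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

The function $V$ is differentiable almost everywhere in the interior of $D=\operatorname{dom}V$. The boundary of a convex set carries a surface measure $dS$ and, $dS$-almost everywhere, an outer unit normal $n$. We set

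$$d\beta=\rho\,dS\ \text{ on }\partial D,\qquad \operatorname{Per}(\mu^\star)=\mathbb E\|\nabla V\|+\beta(\partial D).$$

Let $\kappa$ be the best constant in the Cheeger inequality $\mathbb E|h-\mathbb Eh|\le\kappa\,\mathbb E\|\nabla h\|$. This inequality extends to functions of locally bounded variation. By [15], $\kappa^2\le C\log(d+1)\|\Sigma\|_{\rm op}$ with $C$ universal.

### 2.2 Optimal transport

We denote by $W_p$ the Wasserstein distances, and by $\operatorname{TV}\in[0,1]$ the total variation distance. The entropy is $\mathcal H(\mu)=\int\log\mu\,d\mu$, and $\mathcal E_F(\mu)=\int F\,d\mu$; see [1].

The next lemma assembles known facts on moment measures.

**Lemma 1.** *Suppose that $V$ is $C^\infty$, that $cI\preceq\nabla^2V\preceq c'I$ with $c>0$, and that $m=0$. Then there is a smooth strongly convex function $\varphi$ on $\mathsf X$ such that $\nabla\varphi$ is a diffeomorphism pushing $e^{-\varphi(z)}dz$ forward to $\mu^\star$.*

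In this setting, write $x=\nabla\varphi(z)$ and $\tau(x)=\nabla^2\varphi(z)$. Define

$$Ah=\langle x,\nabla h\rangle-\operatorname{tr}(\tau\nabla^2h).$$

This is the nonnegative weighted Laplacian of the metric $\nabla^2\varphi$, with Dirichlet form $\mathbb E\langle\tau\nabla h,\nabla h\rangle$. The metric is complete because $\varphi$ is strongly convex. We use three standard facts about complete weighted manifolds [4, 11].

- $C_c^\infty$ is a core for $A$ and for $A^2$ in $L^2(\mu^\star)$.
- A smooth $h$ with $h,Ah\in L^2$ belongs to the domain of $A$.
- A smooth $h\in L^2$ with finite energy belongs to the domain of the form.

Since $Ax_j=x_j$, these facts give $\mathbb E\tau=\Sigma$ and the Stein identity

$$\mathbb E[\tau\nabla h]=\mathbb E[hx]\qquad\text{for every smooth Lipschitz }h.\tag{2}$$

### 2.3 Assumptions on $F$ and $G$

Our main theorem uses only the first assumption, which is in force throughout.

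**Assumption 1.** $V$ is convex and lower semicontinuous, and $0<Z<\infty$.

**Assumption 2.** $V=F+G$, where $G$ is convex and $F$ is $L$-smooth and $\lambda_F$-strongly convex, with $\lambda_F\ge0$.

**Assumption 3.** The stochastic gradients are unbiased, and $\mathbb E_\xi\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma_F^2$ for every $x$.

The last assumption is the regularity under which [22] defines its duality gap. We need it only for Theorem 9.

**Assumption 4.** $\rho\in W^{1,1}_{\rm loc}(\mathsf X)$ and $\mathbb E\|\nabla G\|^2<\infty$.

## 3 Dual variables of a sum of convex potentials

In this section $V$ is smooth, and $H=\nabla^2V$. The first tool is the following estimate from [21].

**Lemma 2.** *In the setting of Lemma 1, let $u\in C_c^\infty(\mathsf X)$ and put*

$$U=\nabla^2u,\qquad v=\tau\nabla(A-1)u,\qquad q=A(A-1)u.$$

*Then, for every smooth $h$,*

$$\mathbb E[qh]=\mathbb E\operatorname{tr}(\tau U\tau\nabla^2h).\tag{3}$$

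*Moreover,*

$$\mathbb E\operatorname{tr}(H\tau U\tau U\tau)\le\mathbb Eq^2-\mathbb E\langle Hv,v\rangle.\tag{4}$$

Now split the potential as $V=\sum_{i=0}^NG_i$. To each term we attach

$$r_i=\mathbb E\nabla G_i-\Sigma^{-1}\operatorname{Cov}(x,G_i),\qquad p_i=\mathbb E\langle\nabla G_i,x-m\rangle.$$

The vector $r_i$ is the mean dual variable of $G_i$, minus the slope of the linear regression of $G_i$ on $x$. When the $G_i$ are convex, the weights $p_i$ are nonnegative and sum to $d$.

**Theorem 3.** *Let each $G_i$ be convex and $C^\infty$ with bounded Hessian, and let $V$ be strongly convex. Then*

$$\sum_{i:\,p_i>0}\frac{r_i^{\otimes2}}{p_i}\preceq\Sigma^{-1}.$$

In isotropic position, the proof applies (4) to approximations of $q=\langle\theta,\nabla V-x\rangle$. Both terms on the right of (4) then contain the Fisher information $\mathbb E\langle H\theta,\theta\rangle$. It cancels, and what remains is bounded independently of the smoothness of $V$.

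## 4 Epigraph representation of the target

**Intuition.** Suppose that $G_i$ is a penalty converging to the indicator function of a half space. Its values become negligible under $\mu^\star$, so the regression term in $r_i$ disappears. Its gradient converges to a normal vector carried by the boundary. Theorem 3 therefore becomes an inequality on normals. Every log concave distribution reduces to this case, because $\mu^\star$ is a marginal of the density $e^{-s}/Z$ on the epigraph $\{(x,s):s\ge V(x)\}$.

**Rigorous representation.** The limit of Theorem 3 is the following statement, valid in every dimension.

**Lemma 4.** *If $V$ is linear on a closed convex set $K$ and infinite outside $K$, then*

$$\int_{\partial K}\frac{n^{\otimes2}}{\langle n,x-m\rangle}\,d\beta\preceq\Sigma^{-1}.$$

For a general $V$, the denominator on the graph of $V$ becomes

$$\omega(x)=1+\mathbb EV+\langle\nabla V(x),x-m\rangle-V(x).$$

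When $m=0$, this equals $1+\mathbb EV+V^*(\nabla V(x))$, where $V^*$ is the Fenchel transform. It is thus a function of the dual variable alone.

**Lemma 5.** *We have $\omega\ge1$ and*

$$\mathbb E\omega+\int_{\partial D}\langle n,x-m\rangle\,d\beta=d+1.\tag{5}$$

*The distributional gradient of $\rho$ is the finite measure $-(\nabla V\,\mu^\star+n\,\beta)$.*

## 5 Main results

Let $b=\Sigma^{-1}\operatorname{Cov}(x,V)$, and define

$$\Phi=\mathbb E\left[\frac{(\nabla V-b)^{\otimes2}}{\omega}\right]+\int_{\partial D}\frac{n^{\otimes2}}{\langle n,x-m\rangle}\,d\beta.$$

**Theorem 6 (Reverse Cramér–Rao inequality).** *Under Assumption 1,*

$$\boxed{\ \Phi\preceq\Sigma^{-1}.\ }$$

*Equality holds for products of one sided exponential distributions and for their invertible affine images.*

Because the weights have total mass $d+1$, they can be removed at the level of first moments.

**Corollary 7.** *Let $\mu^\star_\theta$ be the translate of $\mu^\star$ by $\theta$. Then*

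$$\operatorname{TV}(\mu^\star_\theta,\mu^\star)\le\sqrt{d+1}\,\|\theta\|_\Phi\le\sqrt{d+1}\,\|\theta\|_{\Sigma^{-1}},$$

$$\operatorname{Per}(\mu^\star)^2\le2\pi(d+1)\operatorname{tr}\Phi\le M,\qquad\text{where }M:=2\pi(d+1)\operatorname{tr}\Sigma^{-1}.$$

*In the first line, $\sqrt{d+1}$ cannot be replaced by a number smaller than $\sqrt d$.*

In particular, $\Phi$ is positive definite and can serve as a preconditioner. After the change of variable $x\mapsto\Phi^{1/2}x$, the covariance is at most $I$ and the perimeter is $O(d)$, just as in isotropic position. For a polytope $\{\langle a_i,x\rangle\le c_i\}$, the matrix $\Phi$ is a nonnegative combination of the $a_i^{\otimes2}$. A reweighting of the constraints therefore always achieves both properties.

For convex bodies the constants can be refined.

**Corollary 8.** *Let $K$ be a convex body with centroid $0$, and let $\Sigma$ be the covariance of its uniform distribution. Then*

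$$\frac1{|K|}\int_{\partial K}\frac{n^{\otimes2}}{\langle n,x\rangle}\,dS\preceq\frac d{d+2}\,\Sigma^{-1},\tag{6}$$

*with equality for simplices. For every unit vector $\theta$, the orthogonal projection of $K$ onto $\theta^\perp$ satisfies*

$$\frac{|P_{\theta^\perp}K|}{|K|}\le\frac{d}{2\sqrt{d+2}}\,\|\theta\|_{\Sigma^{-1}}.\tag{7}$$

*If $d$ is odd, every simplex attains equality in (7) for some $\theta$.*

In the notation of [18], let $\Gamma_2K=\{\|x\|_{\Sigma^{-1}}^2\le d+2\}$ be the Legendre ellipsoid and $\Gamma_{-2}K=\{\|x\|_\Phi\le1\}$. Their inclusion and (6) together read

$$\Gamma_{-2}K\subset\Gamma_2K\subset\sqrt d\;\Gamma_{-2}K.$$

Ellipsoids are extremal on the left, and simplices on the right.

We now return to sampling. Let $T$ be the Brenier map from $\mu^\star$ to a distribution $\mu$ with finite second moment, and let $y\in L^2(\mu^\star;\mathsf X)$. With $y^\star=\nabla G$, the Lagrangian and the duality gap of [22] are

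$$\mathscr L(\mu,y)=\mathcal E_F(\mu)+\mathcal H(\mu)+\mathbb E[\langle T,y\rangle-G^*(y)],\qquad\mathscr D(\mu,y)=\mathscr L(\mu,y^\star)-\mathscr L(\mu^\star,y).$$

That paper shows that PSGLA makes this gap small, and leaves open how it relates to the usual modes of convergence. When $F=0$, the gap does not change if $\mu$ is translated, so the mean must be treated separately.

**Theorem 9.** *Let Assumptions 1, 2 and 4 hold, and suppose that $\mathscr D(\mu,y)\le\delta\le1$. Let $\bar\mu$ be the translate of $\mu$ with mean $m$. Then*

$$W_1(\bar\mu,\mu^\star)\le4\kappa\sqrt\delta,\qquad\operatorname{TV}(\bar\mu,\mu^\star)\le4\sqrt{d\delta}+4(\kappa^2M\delta)^{1/4}.$$

*If $\lambda_F>0$, the same bounds hold for $\mu$ itself, with $1/\lambda_F$ in place of $\kappa^2$.*

*For every $d\ge3$ there is an example with $\kappa=O(1)$, $M=O(d^2)$, $\delta=O(d^{-2})$ and $\operatorname{TV}(\bar\mu,\mu^\star)\ge1/20$.*

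Thus the order $1/(\kappa^2M)$ of the threshold for $\delta$ cannot be improved in general. In that example, the earlier bound $\operatorname{Per}(\mu^\star)^2\lesssim d^2\|\Sigma^{-1}\|_{\rm op}$ would only give the threshold $d^{-3}$.

Our last result needs no regularity of $G$. Let $\mu^k$ be the law of $x^k$, and let $\mu^0$ have a finite second moment.

**Theorem 10.** *Let Assumptions 1–3 hold with $\lambda_F>0$, and put $R=\sqrt M+\sqrt{Ld}$. For $\gamma\le1/L$,*

$$W_2^2(\mu^k,\mu^\star)\le(1-\gamma\lambda_F)^kW_2^2(\mu^0,\mu^\star)+\frac{\sqrt{2\pi\gamma}\,R+\gamma R^2+2\gamma(Ld+\sigma_F^2)}{\lambda_F}.$$

For $\varepsilon\le1/\lambda_F$, a suitable step size therefore gives $W_2^2\le\varepsilon$ after

$$O\left(\frac{d\operatorname{tr}\Sigma^{-1}+Ld}{\lambda_F^3\varepsilon^2}+\frac{\sigma_F^2}{\lambda_F^2\varepsilon}\right)$$

iterations, up to a logarithmic factor. The dependence on $\varepsilon$ is worse than in [22], but the bound covers every convex $G$, including indicator functions.

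## 6 Conclusion

Once normalized, the dual variable of a log concave distribution is controlled in every direction by the covariance, with the best possible constant.

The applications to sampling are less complete than the inequality itself. We do not claim that the exponent $1/4$ in Theorem 9 or the rate in Theorem 10 is optimal. For exactly isotropic targets, we do not know whether the threshold in Theorem 9 can be raised from about $d^{-2}$ to about $d^{-1}$. This calls for a version of Theorem 6 for nonconstant vector fields.

## 7 Broader impact

This work consists of mathematical inequalities and error bounds. We foresee no direct societal effect.

# Appendix

## A Postponed proofs

### A.1 Proof of Lemma 1

By [7], there is a convex function $\varphi$, continuous outside a set of zero $(d-1)$-dimensional measure, whose gradient pushes $e^{-\varphi}$ forward to $\mu^\star$. By [19, Theorem 5.10], the bound $\nabla^2V\preceq c'I$ implies that $\varphi$ is $1/c'$-strongly convex.

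We check that $\varphi$ is finite everywhere. Otherwise, $\varphi$ tends to infinity at a finite endpoint along a family of parallel lines of positive measure. On such a line, near the endpoint, let $a(s)$ be the slope at the point where $\varphi=s$. The function $a$ is nondecreasing and $\int^\infty ds/a(s)<\infty$, so $a(s)/s\to\infty$. Hence $\int^\infty e^{a(s)-s}\,ds/a(s)=\infty$. By Fubini's theorem, this contradicts

$$\int e^{\|\nabla\varphi\|-\varphi}=\mathbb Ee^{\|x\|}<\infty.$$

Thus $\nabla\varphi$ is the Brenier map between two positive locally Lipschitz densities on $\mathsf X$. By [6] and elliptic bootstrapping, it is a smooth diffeomorphism. ∎

### A.2 Proof of Lemma 2

Repeated indices are summed. Let $\partial_i^*=-\partial_i+\partial_iV$ be the adjoint of $\partial_i$ in $L^2(\mu^\star)$. Since $\partial_j\partial_k^*=\partial_k^*\partial_j+H_{jk}$, two smooth vector fields $a,a'$, one of which has compact support, satisfy

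$$\mathbb E[(\partial_k^*a_k)(\partial_j^*a'_j)]=\mathbb E[\partial_ja_k\,\partial_ka'_j+\langle Ha,a'\rangle].\tag{8}$$

We have $\partial/\partial z_i=\tau_{ij}\partial_j$. Therefore the tensor $C_{ijk}=\tau_{kl}\partial_l\tau_{ij}$, which is the third derivative of $\varphi$, is fully symmetric. Integration by parts in $z$ gives $\mathbb E[\tau_{ij}\partial_jh]=\mathbb E[x_ih]$ for $h\in C_c^\infty$, that is,

$$\partial_j^*\tau_{ji}=x_i.\tag{9}$$

**Part I.** Put $Y=\tau U$ and $B=\tau U\tau$. By (9),

$$\partial_j^*B_{ji}=\tau_{ik}\bigl(x_lU_{lk}-\tau_{jl}\partial_{jlk}u\bigr)-C_{ijl}U_{jl}=\tau_{ik}\partial_k(A-1)u=v_i.$$

Also $\partial_i^*v_i=q$. Two integrations by parts give (3).

**Part II.** Write $(Dv)_{ij}=\partial_jv_i$. By (8),

$$\mathbb Eq^2-\mathbb E\langle Hv,v\rangle=\mathbb E\operatorname{tr}(Dv)^2.$$

The field $v$ is a gradient in the variable $z$, so $Dv=Q\tau^{-1}$ with $Q$ symmetric. Hence $Dv-Y=(Q-B)\tau^{-1}$ has real eigenvalues. The trace of its square is nonnegative, which means that

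$$\operatorname{tr}(Dv)^2\ge2\operatorname{tr}(Dv\,Y)-\operatorname{tr}Y^2.$$

Let $\Xi=\mathbb E\operatorname{tr}(H\tau U\tau U\tau)$. Apply (8) to the $i$-th columns of $B$ and $Y$, and then to the $i$-th columns of $\tau$ and $Y^2$. Summing over $i$ gives

$$\mathbb E\operatorname{tr}(Dv\,Y)=\Xi+\mathbb E[\partial_jB_{ki}\,\partial_kY_{ji}],\qquad\mathbb E\operatorname{tr}Y^2=\Xi+\mathbb E[\partial_j\tau_{ki}\,\partial_k(Y^2)_{ji}].$$

Consequently $\mathbb E\operatorname{tr}(Dv)^2\ge\Xi+\mathbb E\mathcal R$, where

$$\mathcal R=2\,\partial_jB_{ki}\,\partial_kY_{ji}-\partial_j\tau_{ki}\,\partial_k(Y^2)_{ji}.$$

**Part III.** The scalar $\mathcal R$ is invariant under linear changes of coordinates. At a given point, we may therefore assume that $\tau=I$ and $U=\operatorname{diag}(\lambda_i)$. Write $t=\partial_{ijk}u$ and $c=C_{ijk}$. At that point, with no summation,

$$\partial_jB_{ki}=t+(\lambda_i+\lambda_k)c,\qquad\partial_kY_{ji}=t+\lambda_ic,\qquad\partial_k(Y^2)_{ji}=(\lambda_i+\lambda_j)(t+\lambda_ic).$$

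Both $t$ and $c$ are symmetric in $(i,j,k)$. Exchanging $j$ and $k$ in the term containing $\lambda_j$, and then symmetrizing in $(i,k)$, we find

$$\mathcal R=\sum_{i,j,k}(t+\lambda_ic)\bigl(2t+(\lambda_i+\lambda_k)c\bigr)=\frac12\sum_{i,j,k}\bigl(2t+(\lambda_i+\lambda_k)c\bigr)^2\ge0.$$

This proves (4). ∎

### A.3 Proof of Theorem 3

The statement is affine invariant, so we assume that $m=0$ and $\Sigma=I$.

**Part I.** Taking $h=u$ in (3) gives

$$\mathbb E[u\,A(A-1)u]=\mathbb E\|\tau^{1/2}U\tau^{1/2}\|_{\rm HS}^2.$$

The space $C_c^\infty$ is a core for $A^2$, and hence for the self-adjoint operator $A(A-1)$. This has two consequences.

First, $A(A-1)\ge0$. The spectrum of $A$ therefore avoids $(0,1)$, and

$$\mathbb E\langle\tau\nabla h,\nabla h\rangle\le\mathbb E(Ah)^2\qquad\text{on the domain of }A.\tag{10}$$

Second, an element of the kernel of $A(A-1)$ is an $L^2$ limit of test functions whose Hessians tend to zero in $L^2_{\rm loc}$, so it is affine. Every $L^2$ function orthogonal to the affine functions thus lies in the closure of $A(A-1)C_c^\infty$.

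**Part II.** Fix $\theta\in\mathsf X$ and set

$$g=\langle\theta,z-x\rangle,\qquad v=\tau\nabla g=\theta-\tau\theta,\qquad q=\partial_i^*v_i=\langle\theta,\nabla V-x\rangle.$$

We used $\partial z/\partial x=\tau^{-1}$ and (9). The function $g$ is in $L^2$ because $z$ has a log concave law. Since $Ag=q\in L^2$, it lies in the domain of $A$. Moreover, $\mathbb Eq=0$ and $\mathbb E[qx]=\theta-\theta=0$.

By Part I, there are $u_\nu\in C_c^\infty$ such that $q_\nu=A(A-1)u_\nu\to q$ in $L^2$. Let $U_\nu$ and $v_\nu$ be associated with $u_\nu$ as in Lemma 2. Applying (10) to $(A-1)u_\nu-g$ shows that, along a subsequence, $v_\nu\to v$ almost everywhere.

**Part III.** Put $H_i=\nabla^2G_i\succeq0$. By (2), $p_i=\mathbb E\operatorname{tr}(\tau H_i)$. Apply (3) with $h=G_i$, and then the Cauchy–Schwarz inequality to the matrices $H_i^{1/2}\tau^{1/2}$ and $H_i^{1/2}\tau U_\nu\tau^{1/2}$. This gives

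$$(\mathbb E[q_\nu G_i])^2\le p_i\,\mathbb E\operatorname{tr}(H_i\tau U_\nu\tau U_\nu\tau).$$

Divide by $p_i$, sum over $i$, and use (4). Since $\mathbb E[q_\nu G_i]\to\mathbb E[qG_i]=\langle\theta,r_i\rangle$, Fatou's lemma yields

$$\sum_{i:\,p_i>0}\frac{\langle\theta,r_i\rangle^2}{p_i}\le\mathbb Eq^2-\mathbb E\langle Hv,v\rangle.$$

**Part IV.** Integration by parts gives $\mathbb Eq^2=\mathbb E\langle H\theta,\theta\rangle-\|\theta\|^2$. Identity (2) with $h=\langle\theta,\nabla V\rangle$ gives $\mathbb E\langle H\theta,\tau\theta\rangle=\|\theta\|^2$. Since $\langle H\tau\theta,\tau\theta\rangle\ge0$,

$$\mathbb E\langle Hv,v\rangle\ge\mathbb E\langle H\theta,\theta\rangle-2\|\theta\|^2.$$

The difference $\mathbb Eq^2-\mathbb E\langle Hv,v\rangle$ is therefore at most $\|\theta\|^2$. ∎

### A.4 Proof of Lemma 4

Let $\ell$ be the linear function that agrees with $V$ on $K$.

**Part I.** Suppose that $K$ is a bounded polytope, with facets $K_i\subset\{\langle a_i,x\rangle=c_i\}$ and outer unit normals $a_i$, for $1\le i\le N$. Choose a smooth convex $\psi$ that vanishes exactly on $(-\infty,0]$ and has slope one on $[1,\infty)$. Apply Theorem 3 to $V_\epsilon=\sum_{i\ge0}G_i$, where

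$$G_0=\ell+\epsilon\|x\|^2,\qquad G_i=\psi\bigl((\langle a_i,x\rangle-c_i)/\epsilon\bigr).$$

For all small $\epsilon$, and with $C$ independent of $\epsilon$,

$$\ell+\tfrac12\sum_{i\ge1}G_i\ge2\|x\|-C.\tag{11}$$

Pointwise, $e^{-V_\epsilon}\to e^{-\ell}\mathbf 1_K$, and $G_ie^{-V_\epsilon}\to0$ for $i\ge1$. By (11) and dominated convergence, the normalizing constants, means and covariances converge, and $\operatorname{Cov}(x,G_i)\to0$.

In the integrals involving $\nabla G_i$, substitute $x=x'+\epsilon ta_i$, where $\langle a_i,x'\rangle=c_i$ and $t>0$. The Jacobian cancels the factor $1/\epsilon$ in $\nabla G_i$, and $\int_0^\infty\psi'e^{-\psi}\,dt=1$. The remaining factor $e^{-(V_\epsilon-G_i)}$ tends to $e^{-\ell(x')}\mathbf 1_{K_i}(x')$ for almost every $x'$. Domination again follows from (11), since $\psi'e^{-\psi/2}$ decays exponentially. Thus

$$r_i\to\beta(K_i)\,a_i,\qquad p_i\to\beta(K_i)\bigl(c_i-\langle a_i,m\rangle\bigr)>0.$$

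Dropping the term $i=0$ in Theorem 3 gives the claim for polytopes.

**Part II.** If $K$ is compact, approximate it by polytopes in Hausdorff distance. The normalizing constants, means and covariances converge. The denominator is the support function of $K-m$ evaluated at $n$, so it converges uniformly and stays bounded away from zero. The image of $dS$ under $x\mapsto(x,n(x))$ depends weakly continuously on the body [23, Theorem 4.2.1]. Hence the inequality passes to the limit.

If $K$ is unbounded, intersect it with large balls, discard the spherical part of the boundary, and use Fatou's lemma. ∎

### A.5 Proof of Lemma 5

By convexity and Jensen's inequality, $\omega\ge1+\mathbb EV-V(m)\ge1$.

Let $\tilde\mu$ have density $e^{-s}/Z$ on the epigraph of $V$. Under $\tilde\mu$, the variable $x$ has law $\mu^\star$, and $s-V(x)$ is an independent standard exponential variable. The mean of $\tilde\mu$ is thus $\tilde m=(m,\mathbb EV+1)$.

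Up to a null set, the boundary of the epigraph has two parts.

- On the graph of $V$, the outer normal times the weighted surface measure is $(\nabla V,-1)\,d\mu^\star$, and $\langle(\nabla V,-1),(x,V(x))-\tilde m\rangle=\omega(x)$.
- On the vertical part above $\partial D$, integration in $s$ gives $(n,0)\,d\beta$.

Apply the divergence theorem to the field $e^{-s}\bigl((x,s)-\tilde m\bigr)/Z$. Its divergence is $e^{-s}(d+1-s+\mathbb EV+1)/Z$, whose integral over the epigraph is $d+1$. This gives (5). Cutoffs at infinity can be removed because the boundary integrand is nonnegative and $\tilde\mu$ has finite moments.

Since $\tilde m$ is an interior point, (5) also shows that the weighted surface measure is finite. Applying the divergence theorem to $e^{-s}h(x)(\theta,0)$, with $h\in C_c^\infty$, gives the formula for the gradient of $\rho$. ∎

### A.6 Proof of Theorem 6

Apply Lemma 4 to $\tilde\mu$, whose covariance we denote by $\tilde\Sigma$. Since $\operatorname{Cov}(x,s)=\operatorname{Cov}(x,V)$,

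$$\tilde\theta:=(\theta,\langle b,\theta\rangle)=\tilde\Sigma\,(\Sigma^{-1}\theta,0).$$

Hence $\|\tilde\theta\|_{\tilde\Sigma^{-1}}=\|\theta\|_{\Sigma^{-1}}$.

The integrand in Lemma 4 is homogeneous of degree one in the normal. By the description of the boundary in A.5, the left side of Lemma 4, evaluated at $\tilde\theta$, is therefore $\theta^{\mathsf T}\Phi\theta$. This proves the inequality.

For a product of standard exponentials, $\Sigma=I$ and $\nabla V=b$. The $i$-th facet has $\beta$-mass one, normal $-e_i$, and $\langle n,x-m\rangle=1$. So $\Phi=I$. Both $\Phi$ and $\Sigma^{-1}$ transform in the same way under affine maps. ∎

### A.7 Proof of Corollary 7

The signed measure $\nu_\theta=\langle\nabla V,\theta\rangle\mu^\star+\langle n,\theta\rangle\beta$ equals $-\partial_\theta\rho$, so its total mass is zero. Replacing $\theta$ by $-\theta$ if needed, assume that $\langle b,\theta\rangle\le0$. Then

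$$\tfrac12|\nu_\theta|(\mathsf X)=\nu_\theta^+(\mathsf X)\le\mathbb E|\langle\nabla V-b,\theta\rangle|+\int|\langle n,\theta\rangle|\,d\beta\le\sqrt{d+1}\,\|\theta\|_\Phi,$$

by the Cauchy–Schwarz inequality and (5). Integration along the translation gives $\operatorname{TV}(\mu^\star_\theta,\mu^\star)\le\frac12|\nu_\theta|(\mathsf X)$.

The average of $|\nu_\theta|(\mathsf X)$ over a standard Gaussian $\theta$ is $\sqrt{2/\pi}\operatorname{Per}(\mu^\star)$, while that of $\|\theta\|_\Phi$ is at most $\sqrt{\operatorname{tr}\Phi}$. Theorem 6 now gives both lines of the statement.

For a product of exponentials and $\theta=t(1,\dots,1)$, the total variation distance is $1-e^{-td}$. This is equivalent to $\sqrt d\,\|\theta\|$ as $t\downarrow0$. ∎

### A.8 Proof of Corollary 8

Consider the density $e^{-s}/(d!\,|K|)$ on the cone $\{(sx,s):x\in K,\ s\ge0\}$. The variables $x$ and $s$ are independent, $x$ is uniform on $K$, and $s$ has the Gamma law of shape $d+1$. The mean is $(0,d+1)$. The covariance is block diagonal, with upper block $(d+1)(d+2)\Sigma$.

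Put $h=\langle n,x\rangle$ on $\partial K$. After integration in $s$, the normal times the weighted surface measure of the cone is $(n,-h)\,dS/(d|K|)$. The corresponding denominator in Lemma 4 is $(d+1)h$. The upper block of that lemma reads

$$\frac1{d(d+1)|K|}\int_{\partial K}\frac{n^{\otimes2}}h\,dS\preceq\frac{\Sigma^{-1}}{(d+1)(d+2)},$$

which is (6). If $K$ is a simplex, the distribution on the cone is a linear image of a product of exponentials, so equality holds.

Next, $|P_{\theta^\perp}K|=\frac12\int|\langle n,\theta\rangle|\,dS$ and $\int h\,dS=d|K|$. The Cauchy–Schwarz inequality and (6) give (7).

A centered simplex can be written as $\{\langle a_i,x\rangle\le1,\ 0\le i\le d\}$ with $\sum_ia_i=0$. The map $\theta\mapsto(\langle a_i,\theta\rangle)_i$ is onto the vectors with sum zero. If $d$ is odd, we can therefore make $|\langle a_i,\theta\rangle|$ constant, and the Cauchy–Schwarz inequality becomes an equality. ∎

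### A.9 Proof of Theorem 9

**Part I.** The proof of strong duality in [22] writes $\mathscr D$ as a sum of three nonnegative Bregman divergences. Dropping the one associated with $G^*$ gives

$$\delta\ge\tfrac{\lambda_F}2\,\mathbb E\|T-x\|^2+\mathcal B,\qquad\mathcal B=\mathcal H(\mu)-\mathcal H(\mu^\star)+\mathbb E\langle\nabla V,T-x\rangle.$$

In particular, $\mu$ has a density and finite entropy.

On the interior of $D$, the derivative $DT=J\,dx+D^sT$ is a measure with positive semidefinite values. The change of variables formula [20] gives $\mu(T)\det J=\rho$ almost everywhere. So $\mathcal H(\mu)-\mathcal H(\mu^\star)=-\mathbb E\log\det J$.

On almost every line parallel to $e_j$, the function $T_j$ is nondecreasing. By Assumption 4, $\rho$ is absolutely continuous and unimodal on that line, and vanishes at both ends. The layer cake formula gives $\int\rho\,dT_j=-\int\rho'T_j$. The same identity holds for $x_j$ in place of $T_j$. Therefore

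$$\mathcal B=\mathbb E\Delta+\int\rho\operatorname{tr}D^sT,\qquad\Delta=\operatorname{tr}J-d-\log\det J.$$

From $t-1-\log t\ge(\sqrt t-1)^2$ we get $\|J-I\|_{\rm HS}\le2\sqrt\Delta+\Delta$. Thus

$$\int\rho\,\|D(T-x)\|_{\rm HS}\le2\sqrt\delta+\delta\le3\sqrt\delta.\tag{12}$$

Let $w=T-x-\mathbb E(T-x)$, so that $x+w$ pushes $\mu^\star$ forward to $\bar\mu$. Apply the Cheeger inequality to $\langle\theta,w\rangle$ and average over a standard Gaussian $\theta$. We obtain

$$W_1(\bar\mu,\mu^\star)\le\mathbb E\|w\|\le3\sqrt{\pi/2}\,\kappa\sqrt\delta\le4\kappa\sqrt\delta.$$

**Part II.** By change of variables,

$$\operatorname{TV}(\bar\mu,\mu^\star)=\mathbb E\Bigl(1-\frac{\rho(x+w)}{\rho(x)}\det J\Bigr)_+\le\mathbb E(1-\det J)_++\mathbb E\Bigl(1-\frac{\rho(x+w)}{\rho(x)}\Bigr)_+.$$

We have $1-\det J\le-\log\det J\le\Delta+\sqrt d\,\|J-I\|_{\rm HS}$. By (12), the first term is at most $4\sqrt{d\delta}$.

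In a convex body, the points within distance $r$ of the boundary have volume at most $r$ times the surface area. Apply this to the superlevel sets of $\rho$. By the coarea formula,

$$\int\Bigl(\rho(x)-\inf_{\|a\|\le r}\rho(x+a)\Bigr)dx\le r\operatorname{Per}(\mu^\star).$$

By Corollary 7 and Markov's inequality, the second term is at most $r\sqrt M+\mathbb E\|w\|/r$. Optimizing over $r$ gives $4(\kappa^2M\delta)^{1/4}$.

If $\lambda_F>0$, repeat the argument with $w=T-x$, for which $\mathbb E\|w\|\le\sqrt{2\delta/\lambda_F}$.

**Part III.** For the example, let $k=d-1$ and $e=(1,\dots,1)/\sqrt k\in\mathbb R^k$. Let $\Lambda$ multiply $e$ by $1/\sqrt k$ and fix $e^\perp$. Let $\mu^\star$ be the law of $(\Lambda\zeta,\eta)$, where $\zeta$ has independent centered standard exponential coordinates and $\eta$ is an independent standard Gaussian variable. Then $\operatorname{tr}\Sigma^{-1}=2k$, and $\kappa=O(1)$ by [2].

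Let $\mu$ be the image of $\mu^\star$ under the symmetric positive definite map

$$T(x,\eta)=\bigl(x+\eta e/k,\ \eta+\langle x,e\rangle/k\bigr).$$

This map adds $\eta/k$ to each coordinate of $\zeta$. When $\eta\le-1$, the image leaves the support of $\mu^\star$ with probability at least $1-\exp(-1)$. Hence $\operatorname{TV}(\mu,\mu^\star)\ge1/10$, and both means are zero.

To meet Assumption 4, convolve $\mu^\star$ with a sufficiently narrow Gaussian and keep the same map $T$. The bounds on $\kappa$ and $M$ persist, and the total variation distance stays above $1/20$. With $F=0$ and $y=y^\star$, the gap is $\mathcal B=-\log(1-k^{-2})$. ∎

### A.10 Proof of Theorem 10

Moving a linear function from $F$ to $G$ does not change the iterates $x^k$. We may thus assume that $\nabla F(m)=0$. We have $\mathbb E\langle\nabla G,x-m\rangle\ge\mathbb EG-G(m)\ge0$, and (5) gives $\mathbb E\langle\nabla V,x-m\rangle\le d$. By cocoercivity,

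$$\mathbb E\|\nabla F\|^2\le L\,\mathbb E\langle\nabla F,x-m\rangle\le Ld.\tag{13}$$

**Part I.** The forward step satisfies the following inequality ([8, Lemma 30], as recalled in [22]):

$$\begin{aligned}W_2^2(\mu^{k+1/2},\mu^\star)\le{}&(1-\gamma\lambda_F)W_2^2(\mu^k,\mu^\star)+2\gamma^2(Ld+\sigma_F^2)\\&-2\gamma\bigl[(\mathcal E_F+\mathcal H)(\mu^{k+1/2})-(\mathcal E_F+\mathcal H)(\mu^\star)\bigr].\end{aligned}$$

Let $G^\gamma(x)=\min_a\{G(x+a)+\|a\|^2/(2\gamma)\}$ be the Moreau envelope of $G$. The function being minimized is strongly convex, so for all $x$ and $x'$,

$$\|\operatorname{prox}_{\gamma G}(x)-x'\|^2\le\|x-x'\|^2-2\gamma\bigl(G^\gamma(x)-G(x')\bigr).$$

Integrate this against an optimal coupling of $\mu^{k+1/2}$ and $\mu^\star$. Put $Z_\gamma=\int e^{-F-G^\gamma}$. The Gibbs variational principle gives $\mathcal H+\mathcal E_{F+G^\gamma}\ge-\log Z_\gamma$, whereas $(\mathcal H+\mathcal E_V)(\mu^\star)=-\log Z$. Hence

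$$W_2^2(\mu^{k+1},\mu^\star)\le(1-\gamma\lambda_F)W_2^2(\mu^k,\mu^\star)+2\gamma\log\frac{Z_\gamma}Z+2\gamma^2(Ld+\sigma_F^2).\tag{14}$$

**Part II.** For $r\ge0$, let $G_{[r]}(x)=\inf_{\|a\|\le r}G(x+a)$, and define $V_{[r]}$ in the same way. The function $G_{[r]}(x)$ is jointly convex in $(x,r)$. By Prékopa's theorem, $\mathcal Z(r)=\int e^{-F-G_{[r]}}$ is log concave. It is finite because $F$ is strongly convex. The smoothness of $F$ gives

$$\mathcal Z(r)\le e^{Lr^2/2}\int e^{r\|\nabla F\|}e^{-V_{[r]}}.$$

By Steiner's formula for the superlevel sets and the coarea formula, $\int e^{-V_{[r]}}$ is a polynomial in $r$ that begins with $Z(1+r\operatorname{Per}(\mu^\star))$. By dominated convergence, the right derivative of $\log\mathcal Z$ at zero is at most $\operatorname{Per}(\mu^\star)+\mathbb E\|\nabla F\|$. This is at most $R$, by Corollary 7 and (13). Concavity then gives $\mathcal Z(r)\le Ze^{Rr}$.

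Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^2$, so that $\mathbb P(\chi\ge t)=e^{-t^2/2}$. The definition of $G^\gamma$ gives $e^{-G^\gamma}\le\mathbb E_\chi e^{-G_{[\sqrt\gamma\chi]}}$. By Gaussian concentration,

$$\log\frac{Z_\gamma}Z\le\log\mathbb E_\chi e^{R\sqrt\gamma\,\chi}\le R\sqrt{\pi\gamma/2}+\frac{\gamma R^2}2.$$

Inserting this in (14) and iterating proves the theorem. ∎
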